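# LOWER BOUNDS FOR TARGET FOLLOWING IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the iteration bounds of Chua's target-following framework for semidefinite programming are tight. We consider all methods whose dual iterates move along line segments that stay within a constant factor, in the semidefinite order, of Cholesky weighted centers with diagonal targets. Targets, directions and step lengths are otherwise arbitrary. On an explicit problem of order $n$ with three dual variables, every such method needs $\Omega(\sqrt n\log(\rho/\varepsilon))$ steps to reduce the duality gap by a factor $\varepsilon\le 1/64$ from a suitable starting point whose average and smallest weights have ratio $\rho$. No such bound can hold in linear programming. When $n\ge5$ and the constant factor is large enough, we determine up to constants the worst-case number of steps between any two diagonal targets with nonincreasing entries. After a rescaling of the problem, the lower bounds also allow non-diagonal targets with eigenvalues in a prescribed compact interval and eigenbases outside a set of arbitrarily small measure. We also match the bounds of the short-step, predictor-corrector and large-update weighted path-following algorithms.

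2020 *Mathematics Subject Classification.* 90C22; 90C51; 90C60.

*Key words and phrases.* Semidefinite programming; Target-following algorithm; Cholesky weighted centers; Iteration lower bound; Quasihyperbolic metric.

## 1. Introduction

A target-following algorithm labels strictly feasible primal-dual pairs by weights, called targets, and moves from one weighted center to the next. The idea is due to Mizuno [11] and to Jansen, Roos, Terlaky and Vial [9]. Chua carried it to semidefinite programming (SDP) [5] by means of Cholesky weighted centers [4], and later to symmetric cones [6].

The algorithms of [5] choose a basis in which the initial target is diagonal, and keep all later targets diagonal. Let $n$ be the order of the matrices and $\rho$ the ratio of the average initial weight to the smallest. Scaling all weights together reduces the duality gap by a factor $\varepsilon$ in $O(\sqrt{n\rho}\log\varepsilon^{-1})$ iterations. Equalizing the weights first improves this to $O(\sqrt n\log(\rho/\varepsilon))$. We ask whether better targets, combined with long steps, can give a further improvement.

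There is reason to hope so. For linear programs with $m$ variables, Lee and Sidford [10] replace $\sqrt n$ by $\sqrt m$, up to logarithms, by adapting the weights to the data. Song and Zhang [13] recently obtained the analogous bound for SDP from a new barrier with matrix weights.

The lower bounds known to us do not answer the question. Some concern particular families of search directions, as in Todd and Ye [15]. Some concern short steps, as in the Riemannian theory of Nesterov and Todd [12]. Others count the segments of a polygonal curve in a neighborhood of one central path [1, 2, 3, 7, 16]. None applies to a method that is free to choose its weights, directions and step lengths. In linear programming no bound could apply: every strictly feasible point is a weighted center, so one segment joins any two of them.

We show that SDP behaves differently. We construct problems in which the centers of *all* diagonal targets, once they approach the optimum, are pressed against a paraboloid. A long segment must leave their neighborhood. It follows that $\sqrt n\log(\rho/\varepsilon)$ is optimal among methods that move along segments near these centers. This holds with $m=3$, so diagonal Cholesky weights in a given basis cannot reproduce the Lee–Sidford bound.

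We take the counting of segments from [1, 2]. Pushing a path toward the boundary with repeated constraints is an idea used by Deza, Nematollahi and Terlaky [7]. Measuring target sequences by a metric goes back to Todd [14], and the metric we use is that of [5]. The new ingredient is an estimate that holds for all diagonal targets at once (Lemma 2).

**1.1. Organization of material.** Section 2 defines the trajectories to which our bounds apply, and shows that they include those generated in [5]. Section 3 constructs the hard problems and proves the lower bounds for finding analytic centers and for reducing the gap (Theorem 2).

Section 4 treats an arbitrary pair of nonincreasing weight vectors. For $n\ge 5$ and wide enough neighborhoods, the worst-case number of steps between their centers is given, up to constants, by an explicit integral (Theorem 3).

Section 5 proves that following one weighted path can require $\Omega(\sqrt{n\rho}\log\varepsilon^{-1})$ steps, and that the large-update algorithm of [5] can require $\Omega(n\rho\log\varepsilon^{-1})$. Both hold for every $n\ge3$, every nonincreasing weight vector and $\varepsilon\le1/64$. Section 6 extends the lower bounds of Theorems 2 and 3 to a large class of non-diagonal targets.

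**1.2. Notations and conventions.** We write $A\bullet B=\operatorname{tr}(A^TB)$, and $\|\cdot\|$ for the Euclidean norm. The cone of positive nonincreasing $n$-vectors is $\mathbb R^n_{\downarrow,++}$. For $w$ in this cone we put $w_{n+1}=0$ and
$$\mu=\frac1n\sum_i w_i,\qquad \rho=\frac{\mu}{w_n},\qquad \omega_l=w_l-w_{l+1}.$$
Square roots, positive parts, maxima $\vee$ and minima $\wedge$ of vectors are taken entrywise. The smallest entry of $v$ is $\min v$.

The leading $l\times l$ block of $M$ is $[M]_l$, and $M_J$ is the principal submatrix with index set $J$. An empty determinant equals 1. The lower triangular Cholesky factor of $S\succ0$ is $L_S$. The last pivot
$$g(S)=(L_S)_{nn}^2=\frac{\det S}{\det[S]_{n-1}}=\min\{z^TSz:z_n=1\}$$
is concave, positively homogeneous and monotone in $S$. For $\theta\ge1$, the notation $S\approx_\theta S'$ means $\theta^{-1}S'\preceq S\preceq\theta S'$.

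## 2. Target-Following Trajectories

An SDP of order $n$ with $m$ dual variables is a pair
$$\inf\{C\bullet X: A_k\bullet X=b_k\ (1\le k\le m),\ X\succeq0\},\qquad \sup\Big\{b^Ty: \sum_k y_kA_k+S=C,\ S\succeq0\Big\}.$$
Both problems are always assumed strictly feasible. Let $\mathcal F$ be the set of positive definite dual feasible $S$, and fix a primal feasible $\widehat X$. Differences of primal feasible matrices are orthogonal to differences of dual feasible ones.

**Theorem 1** (Chua [4, Theorem 10], [5, Section 2]). *Let $W=Q\operatorname{Diag}(w)Q^T$, with $Q$ orthogonal and $w\in\mathbb R^n_{\downarrow,++}$. Exactly one strictly feasible pair $(X,S)$ satisfies*
$$L^T(Q^TXQ)L=\operatorname{Diag}(w),\qquad L=L_{Q^TSQ},$$
*and this pair depends only on $W$. Every strictly feasible pair arises from exactly one $W\succ0$.*

We call $W$ the *target* and $(X(W),S(W))$ its *center*. For $u\in\mathbb R^n_{++}$, in any order, we abbreviate $S(\operatorname{Diag}(u))$ to $S(u)$, and likewise for $X$.

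**2.1. Weighted barriers.** The equation in Theorem 1 says that
$$Q^TXQ=\sum_l\omega_l\big([Q^TSQ]_l^{-1}\oplus0\big).$$
Hence $S(W)$ is the unique minimizer over $\mathcal F$ of
$$\widehat X\bullet S-\sum_{l=1}^n\omega_l\log\det[Q^TSQ]_l. \tag{2.1}$$
This function has a positive definite Hessian because $\omega_n>0$. By the implicit function theorem, the minimizer is continuous in $(w,Q)$. For a diagonal target $\operatorname{Diag}(u)$ we may take $Q$ to be a permutation matrix, and (2.1) becomes
$$\widehat X\bullet S-\int_0^\infty\log\det S_{J(s)}\,ds,\qquad J(s)=\{j:u_j>s\}. \tag{2.2}$$

**2.2. Trajectories.** Let $\mathcal W$ be a set of targets. A *$\theta$-trajectory for $\mathcal W$ with $N$ steps* is a sequence $S_0,\dots,S_N\in\mathcal F$ such that every point $S$ of every segment $[S_{j-1},S_j]$ satisfies $S\approx_\theta S(W)$ for some $W\in\mathcal W$. The target may depend on the point in any way. The trajectory is *diagonal* if $\mathcal W$ consists of all positive diagonal matrices.

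A trajectory starting at $S(w)$ *attains accuracy $\varepsilon$* if some primal feasible $X$ satisfies
$$X\bullet S_N\le\varepsilon\, X(w)\bullet S(w)=\varepsilon n\mu .$$
We use exact centers as endpoints for convenience. Since $\{S:S\approx_\theta S(W)\}$ is convex, an approximate center is one step away from the exact one.

The proximity measure of [5] is
$$d_2(X,S;w)=\Big(\frac1{w_n}\sum_{i,j}\frac{(L_S^TXL_S-\operatorname{Diag}(w))_{ij}^2}{w_{i\vee j}}\Big)^{1/2},\qquad w\in\mathbb R^n_{\downarrow,++}.$$
The next lemma is a weighted form of a standard estimate for self-concordant functions.

**Lemma 1.** *If $(X,S)$ is strictly feasible and $d_2(X,S;w)\le\beta<1$, then $S\approx_{1/(1-\beta)}S(w)$.*

*Proof.* Put $V=L_S^TXL_S$ and $H=L_S^{-1}S(w)L_S^{-T}-I$. Then
$$L_S^TX(w)L_S=\sum_l\omega_l\big((I+[H]_l)^{-1}\oplus0\big).$$
Since $(X-X(w))\bullet(S(w)-S)=0$, we obtain
$$T:=\frac1{w_n}\sum_l\omega_l\operatorname{tr}\big([H]_l^2(I+[H]_l)^{-1}\big)=\frac{(\operatorname{Diag}(w)-V)\bullet H}{w_n}.$$
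Define $r\geq 0$ by
$$r^2=\frac1{w_n}\sum_l\omega_l\|[H]_l\|_F^2=\frac1{w_n}\sum_{i,j}w_{i\vee j}H_{ij}^2 .$$
As $\|H\|_F\le r$, we have $T\ge r^2/(1+r)$. The Cauchy–Schwarz inequality gives $T\le\beta r$. Thus $r\le\beta/(1-\beta)$ and $T\le\beta^2/(1-\beta)$.

By the term $l=n$ of $T$, each eigenvalue $\lambda$ of $I+H$ satisfies $(\lambda-1)^2/\lambda\le\beta^2/(1-\beta)$. This is equivalent to $1-\beta\le\lambda\le1/(1-\beta)$. □

The proofs of Theorems 3–6 in [5] show that $d_2<1/\sqrt2$ along the whole of each step, for a suitable diagonal target. The algorithms analyzed there therefore generate diagonal $4$-trajectories.

## 3. A Lower Bound for All Diagonal Targets

**3.1. Arrow problems.** Choose a nonempty set $\mathcal I\subseteq\{1,\dots,n-1\}$ with $2|\mathcal I|\le n-1$, and an injection $i\mapsto i^*$ of $\mathcal I$ into $\{1,\dots,n-1\}\setminus\mathcal I$. Partition $\mathcal I$ into *groups*. The dual variables are a scalar $y$ and a vector $x\in\mathbb R^{\mathcal I}$ that is constant on each group. Thus $m$ is one more than the number of groups.

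For $\kappa>0$, the *arrow problem* minimizes $\kappa y$ subject to $Z(x,y)\succeq0$, where
$$Z(x,y)=\sum_{j<n,\ j\notin\mathcal I}e_je_j^T+\sum_{i\in\mathcal I}x_i\Big((e_i+e_n)(e_i+e_n)^T+e_{i^*}e_n^T+e_ne_{i^*}^T\Big)+y\,e_ne_n^T .$$
If we list the indices $i$, then the indices $i^*$, then $n$, and omit a possible identity block, this matrix is
$$\begin{pmatrix}\operatorname{Diag}(x)&0&x\\0&I&x\\x^T&x^T&y+\sum_ix_i\end{pmatrix}.$$
It is positive definite exactly when $x>0$ and its last pivot $g=y-\|x\|^2$ is positive.

A matrix $X\succeq0$ is primal feasible exactly when $X\bullet Z(x,y)=\kappa y+X\bullet Z(0,0)$ for all $(x,y)$. The positive definite matrix $\kappa(\sum_{j<n}e_je_j^T+zz^T)$, with $z=e_n-\sum_{i\in\mathcal I} e_{i^*}$, has this property. So both problems are strictly feasible. Since $Z(0,0)\succeq0$, every primal feasible $X$ and every $Z(x,y)\in\mathcal F$ satisfy
$$X_{nn}=\kappa,\qquad X\bullet Z(x,y)\ge\kappa y\ge\kappa\|x\|^2. \tag{3.1}$$

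**Lemma 2.** *Let $u\in\mathbb R^n_{++}$ be arbitrary. Write $S(u)=Z(x,y)$ and $g=y-\|x\|^2$.*

(a) *If $i\in\mathcal I$ and $x_i\le1/2$, then $g\le2x_i^2$.*

(b) *If $u_n=\min u$, then $g=u_n/\kappa$, and $2\kappa x_i^2$ is the average of $u$ over the group containing $i$.*

*Proof.* If $n\notin J$, then $\det Z_J=\prod_{i\in\mathcal I\cap J}x_i$. If $n\in J$, taking a Schur complement gives
$$\det Z_J=\Big(\prod_{i\in\mathcal I\cap J}x_i\Big)\Big(g+\sum_{i\in\mathcal I:\ i\notin J}x_i+\sum_{i\in\mathcal I:\ i^*\notin J}x_i^2\Big).$$
In the coordinates $(x,g)$, the function (2.2) is therefore a constant plus
$$\kappa(g+\|x\|^2)-\sum_{i\in\mathcal I}u_i\log x_i-\int_0^{u_n}\log R_s\,ds,$$
where
$$R_s=g+\sum_{i\in\mathcal I:\ u_i\le s}x_i+\sum_{i\in\mathcal I:\ u_{i^*}\le s}x_i^2 .$$
If $u_n=\min u$, then $R_s=g$ for $s<u_n$. The minimization separates, and (b) follows.

In general, stationarity in $g$ gives
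$$\int_0^{u_n}\frac{ds}{R_s}=\kappa .$$
For $j\in\mathcal I$, define $a_j\in[0,1)$ by $\kappa a_j=\int_{u_j\wedge u_n}^{u_n}R_s^{-1}ds$. Since $R_s\ge g$,
$$\kappa(1-a_j)=\int_0^{u_j\wedge u_n}\frac{ds}{R_s}\le\frac{u_j}{g}. \tag{3.2}$$

Let $G$ be the group containing $i$. The derivative $\partial R_s/\partial x_j$ is nonnegative, and it is at least 1 when $s\ge u_j$. Stationarity in the common value of $x$ on $G$ thus gives
$$\sum_{j\in G}\Big(2\kappa x_i-\frac{u_j}{x_i}-\kappa a_j\Big)\ge0.$$
Choose $j\in G$ whose term is nonnegative. By (3.2) and $2x_i\le1$,
$$(1-a_j)g\le \frac{u_j}{\kappa}\le2x_i^2-a_jx_i\le2x_i^2(1-a_j).$$
Dividing by $1-a_j$ proves (a). □

The entries of $Z$ in positions $(i,n)$ are what make (a) hold in every order of the weights. Because of them, extra weight on the last coordinate also pushes $x_i$ upward, toward the paraboloid $g=0$.

**3.2. The length of a step.** The *quasihyperbolic length* [8] of a piecewise smooth curve $\gamma$ in a positive orthant is
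$$\ell(\gamma)=\int\frac{\|\dot\gamma\|}{\min\gamma}\,dt .$$
It is invariant under scaling. Under the substitution $w=\gamma^2$, it is half the length used in [5, Section 4]. A curve from $v$ to $v'$ satisfies the standard inequalities
$$\ell(\gamma)\ge\Big|\log\frac{v_i'}{v_i}\Big|,\qquad \ell(\gamma)\ge\log\Big(1+\frac{\|v'-v\|}{\min v}\Big). \tag{3.3}$$
The first holds because $\min\gamma\le\gamma_i$. The second holds because $\min\gamma$ is at most $\min v$ plus the Euclidean length already traveled.

**Lemma 3.** *Let $x(\cdot)$ be the polygonal curve traced by the $x$-variables of a diagonal $\theta$-trajectory with $N$ steps in an arrow problem. Put $c=1/(2\theta)$. Then*
$$\ell(x\wedge c)\le\sqrt2\,\pi\,\theta^{3/2}N .$$

*Proof.* Parametrize one step affinely by $t\in[0,1]$, and put $d=x(1)-x(0)$. Then
$$g(t)=(1-t)g(0)+tg(1)+t(1-t)\|d\|^2\ge t(1-t)\|d\|^2. \tag{3.4}$$
Where $\min x(t)>c$, the curve $x\wedge c$ is locally constant.

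Suppose instead that $x_i(t)=\min x(t)\le c$. Choose $u$ with $Z(x(t),y(t))\approx_\theta S(u)$. Then $S(u)_{ii}\le\theta x_i(t)\le1/2$, so Lemma 2(a) gives
$$g(t)\le\theta g(S(u))\le2\theta S(u)_{ii}^2\le2\theta^3(\min x(t))^2 .$$
The curve $x\wedge c$ has speed at most $\|d\|$. By (3.4), its length during the step is at most
$$\sqrt{2\theta^3}\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\sqrt2\,\pi\,\theta^{3/2}.\qquad □$$

**3.3. Finding analytic centers and reducing the gap.** We can now prove the main lower bound.

**Theorem 2.** *Let $n\ge5$, $k=\lfloor(n-1)/4\rfloor$, $\theta\ge1$ and $\widehat\mu>0$. Let $w\in\mathbb R^n_{\downarrow,++}$ satisfy $w_{n-k}\le2w_n$. Consider the arrow problem with groups $\{1,\dots,k\}$ and $\{n-k,\dots,n-1\}$ and with $\kappa\ge2\theta^2(w_1\vee\widehat\mu)$. It has three dual variables. Every diagonal $\theta$-trajectory with $N$ steps starting at $S(w)$ satisfies the following.*

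(a) *If $\rho\ge2$ and the trajectory ends at the analytic center $S(\widehat\mu I)$, then*
$$N\ge\frac{\sqrt n}{76\,\theta^{3/2}}\Big(\log\frac\rho2+\Big|\log\frac\mu{\widehat\mu}\Big|\Big).$$

(b) *If the trajectory attains accuracy $\varepsilon\le1/64$, then*
$$N\ge\frac{\sqrt n}{126\,\theta^{3/2}}\log\frac\rho\varepsilon .$$

*Proof.* Let $a$ and $b$ be the averages of $w$ over the two groups. Then $a\ge b$, $a\ge\mu$ and $b\le2w_n$, so $a/b\ge\rho/2$.

Let $\gamma$ be the planar curve formed by the values of $\sqrt{2\kappa}\,(x\wedge c)$ on the two groups. By Lemma 2(b) and the choice of $\kappa$, it starts at $(\sqrt a,\sqrt b)$. We have $\ell(x\wedge c)=\sqrt k\,\ell(\gamma)$ and $k\ge n/8$. Lemma 3 therefore gives
$$N\ge\frac{\sqrt n}{4\pi\theta^{3/2}}\,\ell(\gamma). \tag{3.5}$$

In case (a), $\gamma$ ends at $(\sqrt{\widehat\mu},\sqrt{\widehat\mu})$, and $b\le\mu\le a$. By (3.3),
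$$\ell(\gamma)\ge\frac12\max\Big\{\Big|\log\frac a{\widehat\mu}\Big|,\Big|\log\frac b{\widehat\mu}\Big|\Big\}\ge\max\Big\{\frac14\log\frac\rho2,\ \frac12\Big|\log\frac\mu{\widehat\mu}\Big|\Big\}.$$
The right side is at least $\frac16(\log(\rho/2)+|\log(\mu/\widehat\mu)|)$. Now use (3.5) and $24\pi<76$.

In case (b), (3.1) shows that the last iterate has $\kappa kx_1^2\le\varepsilon n\mu$. The first coordinate of $\gamma$ thus ends at a value at most $4\sqrt{\varepsilon a}\le\sqrt a/2$. The two inequalities (3.3) give
$$\ell(\gamma)\ge\log\frac1{4\sqrt\varepsilon}\ge\frac16\log\frac1\varepsilon,\qquad \ell(\gamma)\ge\log\Big(1+\sqrt{\rho/8}\Big)\ge\frac14\log\rho .$$
The last inequality uses $1+s\ge2\sqrt s$. Hence $\ell(\gamma)\ge\frac1{10}\log(\rho/\varepsilon)$. Now use (3.5) and $40\pi<126$. □

These bounds match Theorem 7 (for $\rho\ge4$) and Corollary 1 of [5]. Apart from the scale factor $\kappa$, the problem depends only on $n$.

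Every $\rho\ge1$ occurs in Theorem 2, as $w=(1+n(\rho-1),1,\dots,1)$ shows. For $\rho>1$ one may also choose $w$ with distinct entries. The diagonal targets are then exactly those that commute with the initial target, so the basis used in [5] is determined by the starting point.

## 4. Moving Between Two Weighted Centers

For $w,w'\in\mathbb R^n_{\downarrow,++}$, consider the least number of steps in a diagonal $\theta$-trajectory from $S(w)$ to $S(w')$. Let $N_\theta(w,w')$ be its supremum over all SDPs of order $n$. We estimate this quantity using two lemmas.

**4.1. Distances in the target space.** For $v,v'\in\mathbb R^p_{++}$, put $\nu(t)=|\{i:v_i\wedge v_i'<t\}|$ and
$$K(v,v')=\int_0^\infty\min\Big\{\sqrt{\nu(t)},\ \frac{\|v-v'\|}{t}\Big\}\frac{dt}t .$$
The curve in the next lemma raises the smallest entries first, as does the centering curve of [5].

**Lemma 4.** *Every piecewise smooth curve in $\mathbb R^p_{++}$ from $v$ to $v'$ has $\ell\ge K(v,v')/4$. Some polygonal curve from $v$ to $v'$ has $\ell\le2K(v,v')$, and it lies in $\mathbb R^p_{\downarrow,++}$ if $v$ and $v'$ do.*

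*Proof.* Assume $v\ne v'$. For every $h>0$,
$$K(v,v')\le\int_0^h\sqrt{\nu(t)}\,\frac{dt}t+\frac{\|v-v'\|}h. \tag{4.1}$$
Equality holds at the $h$ where the nondecreasing function $\sqrt{\nu(t)}$ crosses $\|v-v'\|/t$.

With that $h$, follow $v\vee t$ as $t$ increases from 0 to $h$. Then move straight to $v'\vee h$, and follow $v'\vee t$ as $t$ decreases to 0. The first and last parts each have length at most the integral in (4.1). The middle part has length at most $\|v-v'\|/h$. All three parts preserve a common ordering of $v$ and $v'$. This proves the second assertion.

Now let $\gamma$ be any curve from $v$ to $v'$, and let $M$ be the largest value of $\min\gamma$. Then $\|v-v'\|\le M\ell(\gamma)$. Define
$$\Psi(z)=\int_0^M\|(t\mathbf 1-z)_+\|\,\frac{dt}{t^2}.$$
The integrand vanishes for $t\le\min z$, so
$$|\Psi(z)-\Psi(z')|\le\frac{\|z-z'\|}{\min(z\wedge z')}.$$
The total variation of $\Psi$ along $\gamma$ is therefore at most $\ell(\gamma)$. Moreover, $\Psi$ vanishes at a point of $\gamma$ where $\min\gamma=M$. Since
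$$\|(t\mathbf 1-v)_+\|+\|(t\mathbf 1-v')_+\|\ge\frac t2\sqrt{\nu(t/2)},$$
it follows that
$$\ell(\gamma)\ge\Psi(v)+\Psi(v')\ge\frac12\int_0^{M/2}\sqrt{\nu(t)}\,\frac{dt}t .$$
Taking $h=M/2$ in (4.1) gives $K(v,v')\le4\ell(\gamma)$. □

**4.2. The smallest weight.** Lemma 3 does not detect changes in $w_n$ alone. The reason is that, in any SDP, such a change costs only one step.

**Lemma 5.** *In any SDP of order $n\ge2$, and for any $w\in\mathbb R^n_{\downarrow,++}$, the segment from $S(w)$ to $S(w_1,\dots,w_{n-1},w_{n-1})$ is a diagonal $203$-trajectory.*

*Proof.* Put $s=w_n$. For $s\le t\le w_{n-1}$, let $(X_t,S_t)$ be the center of $(w_1,\dots,w_{n-1},t)$. Let $M=L_{S_t}^{-1}L_{S_s}$, and let $r_i$ and $r_i'$ be the squared norms of the $i$th rows of $M$ and $M^{-1}$. The identity $(X_t-X_s)\bullet(S_t-S_s)=0$ reads
$$\sum_{i<n}w_i(r_i+r_i'-2)+tr_n+sr_n'=t+s .$$
Here $r_i+r'_i\ge M_{ii}^2+M_{ii}^{-2}\ge2$, and $w_i\ge t\geq s$ for $i<n$. With $A=[M]_{n-1}[M]_{n-1}^T$, we get
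$$\operatorname{tr}(A+A^{-1}-2I)+r_n\le2 .$$
So the eigenvalues of $A$ lie in $[1/4,4]$, and the squared operator norm of $M$ is at most $4+2$. Consequently every $S=S_t$ satisfies
$$S_s\preceq6S,\qquad [S]_{n-1}\preceq4[S_s]_{n-1}. \tag{4.2}$$
By convexity, so does every point of the segment.

We claim that two matrices satisfying (4.2) with the same last pivot are related by $\approx_{203}$. After a congruence by $L_{S_s}^{-1}$, we may assume $S_s=I$. Write the quadratic form of $S$ on $\mathbb R^{n-1}\times\mathbb R$ as
$$q(a,b)=(a+bz)^T[S]_{n-1}(a+bz)+gb^2,\qquad g=g(S).$$
Evaluating at $(-z,1)$ gives $\|z\|^2\le6g$. Hence
$$q(a,b)\le4\big(\|a\|+\sqrt{6g}\,|b|\big)^2+gb^2\le29(\|a\|^2+gb^2).$$
Also $\|a\|^2\le6q(a,b)$ and $gb^2\le q(a,b)$, so $\|a\|^2+gb^2\le7q(a,b)$. The claim follows because $7\cdot29=203$.

It remains to show that each point $S$ of the segment has $g(S)=g(S_t)$ for some $t$. By (2.1), $S_t$ minimizes $\varphi-t\log g$, where
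$$\varphi(S)=\widehat X\bullet S-\sum_{l\le n-2}\omega_l\log\det[S]_l-w_{n-1}\log\det[S]_{n-1}$$
is convex and independent of $t$. One endpoint $S_t$ of the segment has $\varphi(S)\le\varphi(S_t)$, and its minimality forces $g(S)\le g(S_t)$. By concavity, $g(S)$ is at least the smaller of its two endpoint values. Continuity of $t\mapsto g(S_t)$ finishes the proof. □

**4.3. The worst-case number of steps.**

**Theorem 3.** *Let $n\ge5$ and $w,w'\in\mathbb R^n_{\downarrow,++}$. Let $v$ and $v'$ consist of the first $n-1$ entries of $\sqrt w$ and $\sqrt{w'}$. Then*
$$N_\theta(w,w')\ge\frac{K(v,v')}{48\,\theta^{3/2}}\quad(\theta\ge1),\qquad N_\theta(w,w')\le3+15K(v,v')\quad(\theta\ge203).$$
*If $w_n=w_{n-1}$ and $w_n'=w_{n-1}'$, the upper bound holds for all $\theta\ge2$.*

*Proof.* Put $p=n-1$ and $k=\lfloor p/4\rfloor$, so that $p\le7k$. Let $\mathcal I$ be the union of $\{p,p-4,\dots,p-4(k-1)\}$ and a set of $k$ indices with the largest values of $|v_i-v_i'|$. Then $2|\mathcal I|\le p$ and
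$$\|v_{\mathcal I}-v'_{\mathcal I}\|^2\ge\|v-v'\|^2/7 .$$
The indices counted by $\nu(t)$ form a final interval of $\{1,\dots,p\}$. At least $\min\{\lceil\nu(t)/4\rceil,k\}\ge\nu(t)/7$ of them lie in $\mathcal I$. Thus $K(v_{\mathcal I},v'_{\mathcal I})\ge K(v,v')/\sqrt7$.

Take the arrow problem on $\mathcal I$ with singleton groups and $\kappa\ge2\theta^2(w_1\vee w_1')$. For a diagonal $\theta$-trajectory from $S(w)$ to $S(w')$, Lemma 2(b) shows that $\sqrt{2\kappa}\,(x\wedge c)$ joins $v_{\mathcal I}$ to $v'_{\mathcal I}$. Lemmas 3 and 4 give
$$N\ge\frac{K(v,v')}{4\sqrt{14}\,\pi\,\theta^{3/2}},$$
and $4\sqrt{14}\,\pi<48$.

For the upper bound, take any SDP. By Lemma 5, two steps reduce the problem to the case $w_n=w_{n-1}$, $w'_n=w'_{n-1}$. Repeating the last coordinate of the curve in Lemma 4 gives a curve in $\mathbb R^n_{\downarrow,++}$ from $\sqrt w$ to $\sqrt{w'}$ of length at most $2\sqrt2K(v,v')$.

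Consider a piece of this curve from $z$ to $z'$, of length at most $\lambda$. By (3.3), $\|z'-z\|\le(e^\lambda-1)z_n$. Hence $z_i+z_i'\le(e^\lambda+1)z_i$, and the targets $u=z^2$ and $u'=z'^2$ satisfy
$$d_2(X(u'),S(u');u)=\Big(\frac1{u_n}\sum_i\frac{(u_i'-u_i)^2}{u_i}\Big)^{1/2}\le e^{2\lambda}-1. \tag{4.3}$$
For $\lambda=1/5$ this is less than $1/2$. By Lemma 1, every point of $[S(u),S(u')]$ is then related to $S(u)$ by $\approx_2$. At most $\lceil10\sqrt2K(v,v')\rceil\le1+15K(v,v')$ pieces are needed. □

The middle expression in (4.3) is the quantity that Algorithm 2 of [5] requires to be at most a small constant $\delta$. Cut the curve into pieces of length $\frac12\log(1+\delta)$, and change the smallest weight gradually at both ends. That algorithm then moves from the center of $w$ to an approximate center of $w'$ in
$$O\Big(1+K(v,v')+\log\frac{w_{n-1}}{w_n}+\log\frac{w'_{n-1}}{w'_n}\Big)$$
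full Newton steps. So it is worst-case optimal, up to a constant, for every pair of targets in which these two ratios are bounded.

Taking $h=\sqrt{\mu\vee\widehat\mu}$ in (4.1) also gives
$$K(\sqrt w,\sqrt{\widehat\mu}\,\mathbf 1)\le\sqrt n\Big(2+\frac12\log\rho+\frac12\Big|\log\frac\mu{\widehat\mu}\Big|\Big).$$
With Lemma 4 and (4.3), this recovers the upper bounds that Theorem 2 matches.

## 5. Weighted Path-Following Algorithms

Throughout this section $n\ge3$, and $w\in\mathbb R^n_{\downarrow,++}$ is arbitrary. We use the arrow problem with $\kappa=1$ and the single group $\{1,\dots,k\}$, where $k=\lfloor(n-1)/2\rfloor\ge n/4$. It has two dual variables and does not depend on $w$.

Put $r=\|x\|=\sqrt k\,x_1$, and write $r_j$ for its value at the $j$th iterate. By Lemma 2(b), the center $S(tw)$ has
$$g=tw_n,\qquad r^2=\Gamma tw_n,\qquad\text{where }\ \Gamma=\frac{w_1+\dots+w_k}{2w_n}\ge\frac{n\rho}8. \tag{5.1}$$
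If the iterates start at $S(w)$ and attain accuracy $\varepsilon$, then $r_0^2\ge n\mu/8$, while $r_N^2\le\varepsilon n\mu$ by (3.1). Therefore
$$R:=\log\frac{r_0}{r_N}\ge\frac12\log\frac1{8\varepsilon}. \tag{5.2}$$

**5.1. Short-step and predictor-corrector algorithms.** The next bound matches Theorems 4 and 5 of [5].

**Theorem 4.** *In this problem, every $\theta$-trajectory for $\{t\operatorname{Diag}(w):t>0\}$ that starts at $S(w)$ and attains accuracy $\varepsilon$ has*
$$N\ge\frac{\sqrt{n\rho}}{18\,\theta^{3/2}}\log\frac1{8\varepsilon}.$$

*Proof.* By (5.1), $g\le\theta^3r^2/\Gamma$ along the trajectory. By (3.4), a step parametrized by $s\in[0,1]$ has
$$\frac{|\dot r|}r\le\sqrt{\frac{\theta^3}{\Gamma s(1-s)}} .$$
Each step therefore changes $\log r$ by at most $\pi\sqrt{\theta^3/\Gamma}$. Now use (5.1), (5.2) and $2\sqrt8\,\pi<18$. □

**5.2. Large-update algorithm.** Fix $\sigma\in(0,1)$ and $\beta\in(0,1/\sqrt2)$. The large-update algorithm of [5], started at the center of $w$ with $t_0=1$, runs as follows. At $(X_j,S_j)$ it computes the Newton direction for the feasibility equations together with
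$$L_S^TXL_S=\sigma t_j\operatorname{Diag}(w).$$
It takes a step of length $\alpha_j\in[0,1]$ and sets $t_{j+1}=(1-\alpha_j+\alpha_j\sigma)t_j$. The new pair must be strictly feasible and satisfy $d_2(X_{j+1},S_{j+1};t_{j+1}w)\le\beta$. We allow any step lengths that meet these conditions.

**Theorem 5.** *In the problem of this section, if the large-update algorithm reaches $X_N\bullet S_N\le\varepsilon n\mu$ with $\varepsilon\le1/64$, then*
$$N\ge\frac{(1-\sigma)(1-\beta)^2}{96\,\beta}\;n\rho\,\log\frac1{8\varepsilon}.$$

*Proof.* Since $X_{nn}=1$, the $(n,n)$ entry of $L_S^TXL_S$ is $g(S)=y-r^2$. The proximity condition gives
$$g(S_j)=(1+\eta_j)t_jw_n,\qquad|\eta_j|\le\beta,\qquad\eta_0=0 .$$
The $(n,n)$ entry of the Newton equation says that the derivative of $g$ in the search direction is $\sigma t_jw_n-g(S_j)$. As $g$ is quadratic,
$$g(S_{j+1})=(1-\alpha_j)g(S_j)+\alpha_j\sigma t_jw_n-(r_{j+1}-r_j)^2 .$$
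Put $s_j=(r_{j+1}-r_j)^2/(t_{j+1}w_n)$. Substituting, and using $\sigma t_j\le t_{j+1}$, we find
$$s_j=\eta_j-\eta_{j+1}-\frac{\alpha_j\sigma t_j}{t_{j+1}}\eta_j\le\eta_j-\eta_{j+1}+\beta\alpha_j. \tag{5.3}$$

By Lemma 1 and (5.1),
$$1-\beta\le\frac{r_j}{\sqrt{\Gamma t_jw_n}}\le\frac1{1-\beta}. \tag{5.4}$$
The upper inequality yields
$$(1-\sigma)\sum_j\alpha_j\le\log\frac1{t_N}\le2R+2\log\frac1{1-\beta}\le2R+3 .$$
By (5.2), $R\ge1$. Summing (5.3) therefore gives
$$\sum_js_j\le\beta\Big(1+\sum_j\alpha_j\Big)\le\frac{6\beta R}{1-\sigma}.$$
The lower inequality in (5.4) yields
$$\log\frac{r_j}{r_{j+1}}\le\frac{|r_j-r_{j+1}|}{r_{j+1}}\le\frac{\sqrt{s_j/\Gamma}}{1-\beta}.$$
Summing and applying the Cauchy–Schwarz inequality, we obtain
$$R^2\le\frac{N}{(1-\beta)^2\Gamma}\cdot\frac{6\beta R}{1-\sigma}.$$
The result follows from (5.1) and (5.2). □

Thus the bound $O(n\rho\log\varepsilon^{-1})$ in [5, Theorem 6] is sharp. The overview in [5, Section 1.1] quotes the factor $n\sqrt\rho$ for this algorithm. Theorem 5 shows that no step-length rule achieves it.

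## 6. Non-Diagonal Targets

By Theorem 1, every point of $\mathcal F$ is the center of some target. Any lower bound must therefore exclude some targets. We show that, within a bounded range of eigenvalues, very few need be excluded.

Let $\mathcal G$ be a compact set of orthogonal matrices whose leading principal minors are all nonzero. Each such minor vanishes only on a null set of the orthogonal group, so $\mathcal G$ may have Haar measure arbitrarily close to one. Fix $0<\lambda_-<\lambda_+$. Let $\mathcal W$ consist of all positive diagonal matrices together with all
$$Q\operatorname{Diag}(u)Q^T,\qquad Q\in\mathcal G,\quad\lambda_+\ge u_1\ge\dots\ge u_n\ge\lambda_- .$$

*Rescaling* an SDP by a positive diagonal matrix $E$ means replacing $A_k$ and $C$ by $EA_kE$ and $ECE$. This maps feasible pairs $(X,S)$ to $(E^{-1}XE^{-1},ESE)$ and preserves duality gaps.

**Theorem 6.** *Given such a set $\mathcal W$, every SDP has a rescaling $E$ with the following properties.*

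(a) *The rescaled dual center of each diagonal target $\operatorname{Diag}(u)$ is $ES(u)E$.*

(b) *The map $S\mapsto E^{-1}SE^{-1}$ sends each $\theta$-trajectory for $\mathcal W$ in the rescaled problem to a diagonal $2\theta$-trajectory in the original problem.*

*Consequently the lower bounds of Theorems 2 and 3, with $2\theta$ in place of $\theta$, hold for $\theta$-trajectories for $\mathcal W$ in rescaled arrow problems.*

*Proof.* For an invertible $P$ and $u\in\mathbb R^n_{\downarrow,++}$, let $\Sigma(u,P)$ minimize (2.1) over $\mathcal F$, with $(u,P)$ in place of $(w,Q)$. Multiplying $P$ on the right by an invertible upper triangular matrix changes this function only by a constant. By the QR factorization and Theorem 1, the minimizer exists and is unique. It is continuous in $(u,P)$, as in Section 2.1.

The rescaled dual center of $Q\operatorname{Diag}(u)Q^T$ is $E\,\Sigma(u,EQ)\,E$. If $Q$ is a permutation matrix, then $EQ=Q(Q^TEQ)$ with $Q^TEQ$ diagonal. Hence $\Sigma(u,EQ)=\Sigma(u,Q)$, which proves (a) for every $E$.

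Now take $E=\operatorname{Diag}(1,\tau,\dots,\tau^{n-1})$. Each $Q\in\mathcal G$ factors as $LU$, with $L$ unit lower triangular and $U$ upper triangular. The factors $L$ are bounded because $\mathcal G$ is compact. From $EQ=(ELE^{-1})(EU)$ we get
$$\Sigma(u,EQ)=\Sigma(u,ELE^{-1}).$$
The entries of $ELE^{-1}$ are $\tau^{i-j}L_{ij}$, so this matrix tends to $I$ uniformly on $\mathcal G$ as $\tau\to0$. The admissible vectors $u$ form a compact set. For small $\tau$ we therefore have $\Sigma(u,EQ)\approx_2\Sigma(u,I)=S(u)$ for all admissible $u$ and $Q$. Together with (a), this proves (b). □

## 7. Conclusion

The bounds of [5] for centering, for reducing the duality gap and for weighted path following cannot be improved in order within its framework. The first two remain optimal when diagonal targets, directions and step lengths are chosen with full knowledge of the problem, provided each segment stays within a constant factor of the weighted centers. Three dual variables suffice to show this.

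Our results do not cover curved steps, one-sided wide neighborhoods, or targets whose eigenvectors are chosen freely from the data. Theorem 6 shows that on some problems, within a given range of eigenvalues, useful eigenbases occupy a set of arbitrarily small measure. We do not know whether a single problem can force $\Omega(\sqrt n\log\varepsilon^{-1})$ steps in every fixed orthonormal basis.
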